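\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wX}{\widetilde{X}}
\newcommand{\wx}{\widetilde{x}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\cE}{\mathcal{E}^*}
\newcommand{\damp}{\delta_{\mathrm{AMP}}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Threshold Saturation for Channel Estimation\\ with a Random Pilot and Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
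\maketitle

\begin{abstract}
A channel probed with a pilot sequence is observed through a linear convolution, whose first and last outputs involve only a few taps. We ask what these outputs are worth to an efficient receiver, and find that they start a decoding wave of the kind engineered in spatially coupled systems. Our model has a random binary pilot of length $L$, $N$ taps that are i.i.d.\ jointly with their \emph{side information} (SI), Gaussian noise, and optional periodic subsampling, with $L/N\to\kappa>0$. We prove a tap-dependent state evolution for expectation propagation with smoothed denoisers. We then show that its error reaches the value given by the \emph{global} minimizer of a scalar potential. For all but countably many noise levels, this value is the Bayes error in the limit $\kappa\to0$. For Bernoulli-Gaussian taps, a subsampled convolution with small $\kappa$ gives error at most proportional to the noise variance at every measurement rate above the sparsity rate. This includes rates at which approximate message passing with i.i.d.\ Gaussian matrices, and our own algorithm with cyclic convolution, have an error floor.
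\end{abstract}

\section{Introduction}

Most exact results on signal recovery concern measurement matrices with independent entries or with rotational symmetry. In channel estimation, the matrix is instead dictated by the physics. A known pilot $p=(p_0,\dots,p_{L-1})$ passes through an unknown channel $x\in\R^N$, and the receiver records
\begin{equation}\label{eq:model}
y_l=\sum_{n=1}^N p_{l-n}x_n+\sigma_z z_l,\qquad l\in\Omega\cap[1,N+L-1].
\end{equation}
Here $p_i=0$ outside $0\le i<L$, $z$ is noise, and $\Omega\subseteq\Z$ is a periodic set of sampling times with density $\delta$. We abbreviate \eqref{eq:model} as $y=Ax+\sigma_z z$. For $\Omega=\Z$, the matrix $A$ is the Toeplitz matrix of the pilot. For $\Omega=D\Z$, it is the random filter of Tropp et al.~\cite{Tropp}. The receiver may also hold \emph{side information} (SI) $\wx$, such as a noisy view of an earlier channel.

\subsection{Message Passing for Channel Estimation}

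Ma, Zhou, Rush, Baron, and Needell~\cite{Ma} incorporated SI into approximate message passing (AMP) by conditioning the denoiser on $\wx$. They tested the resulting algorithm, AMP-SI, on \eqref{eq:model} with $\Omega=\Z$, a random binary pilot, and $L\approx N/4$. Its error was close to the error for an independent and identically distributed (i.i.d.) Gaussian matrix, which led them to conjecture that one state evolution (SE) describes both.

\textbf{The algorithmic threshold:} For i.i.d.\ matrices, SE is a scalar recursion that stops at the first fixed point it meets. The Bayes error corresponds instead to the global minimizer of a potential~\cite{Barbier}. The two can be far apart. With sparse signals and low noise, AMP needs a measurement rate strictly above the sparsity rate.

\subsection{The Ends of the Convolution}

A convolution matrix has tapered ends: $y_1$ depends on one tap, $y_2$ on two, and so on. There are fewer than $2L$ such outputs, and each carries a bounded amount of information. They are therefore statistically insignificant when $L/N$ is small. Our question is whether they are also \emph{computationally} insignificant.

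They are not. Taps near the ends suffer less interference and are estimated first. Cancelling them helps their neighbors, and accurate estimation spreads through the channel. This effect is called threshold saturation, and it is usually obtained by designing a spatially coupled matrix. We prove that an ordinary convolution produces it, provided that the receiver keeps a separate variance for each tap.

\subsection{Contributions and Organization}

We assume a random binary pilot, Gaussian noise, i.i.d.\ tap--SI pairs with a known law and finite second moments, and $L/N\to\kappa\in(0,\infty)$. Our algorithm, EP-SI, is expectation propagation with a smoothed conditional denoiser. We prove the following.
\begin{itemize}
\item EP-SI obeys a tap-dependent SE for every $\kappa$ (Theorem~\ref{thm:SE}).
\item Within $O(1+1/\kappa)$ iterations, its mean squared error (MSE) is at most $\cE+\nu$, where $\nu>0$ is any fixed tolerance and $\cE$ comes from the global minimizer of a scalar potential (Theorem~\ref{thm:sat}).
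\item Outside a countable set of noise levels, the Bayes error tends to $\cE$ as $\kappa\to0$ (Theorem~\ref{thm:bayes}). The gap between polynomial-time and optimal estimation therefore vanishes in this limit, however many fixed points the potential has.
\item For the sparse models of~\cite{Ma}, the MSE is $O(\sigma_z^2)$ whenever $\delta$ exceeds the fraction of nonzero taps (Result~\ref{res:sparse}). The measurement rate is $\delta(1+\kappa)$, so subsampled random filters approach the information-theoretic limit of compressed sensing.
\end{itemize}

Section~\ref{sec:EP} reviews earlier work and presents the algorithm and theorems. Section~\ref{sec:sat} proves threshold saturation, and Section~\ref{sec:bayes} identifies the Bayes error. Section~\ref{sec:sparse} treats sparse signals, and Section~\ref{sec:future} lists open problems. The appendices contain the estimates on the pilot and the proof of SE.

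\section{Expectation Propagation with Side Information}\label{sec:EP}

\subsection{Prior Work}

Guarantees for sparse recovery from random convolutions have mostly used restricted isometries~\cite{Haupt,KMR}, which lose logarithmic factors in the number of measurements. The rigorous SE for AMP-SI~\cite{Ma,Liu} assumes i.i.d.\ Gaussian matrices.

Threshold saturation was proved for codes by Kudekar et al.~\cite{KRU}. Krzakala et al.~\cite{Krzakala} designed coupled matrices for compressed sensing, and Donoho et al.~\cite{DJM} proved that such matrices reach the information-theoretic limit. Their proof needs independent entries, and Takeuchi's extension~\cite{Takeuchi} needs orthogonally invariant blocks. Coupled Gabor, Fourier, and Hadamard designs have been studied heuristically and numerically~\cite{JM,BSK}. Daniels et al.~\cite{Daniels} connected convolution with spatial coupling in order to prove SE for convolutional layers with a growing number of channels and independent filters. Model \eqref{eq:model} has one filter and only $L$ random bits. To our knowledge, threshold saturation has not been proved for it.

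The algorithm is expectation propagation~\cite{Minka,OW}, whose scalar-variance versions are known as orthogonal or vector AMP~\cite{OAMP,VAMP}. Universality theorems~\cite{DLS,WZF} extend the SE of such methods to structured matrices. They use random signs and asymptotically constant diagonals, whereas our argument depends on the diagonal of a resolvent varying along the channel. We give a different proof, based on Chatterjee's second-order Poincar\'e method~\cite{Chatterjee}.

Three other ingredients have precedents. Our potential is a form of the replica prediction for rotationally invariant matrices~\cite{Takeda,Tulino}. Comparing a profile with its translate is the idea behind the saturation proofs in~\cite{DJM,Yedla}; we implement it with a determinant identity. Combining saturation with integration over the noise level to identify the Bayes error follows Barbier et al.~\cite{Barbier}.

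\subsection{Our Approach: EP-SI}

\textbf{Denoisers:} Let $(X,\wX)$ be a tap and its SI, let $Z\sim\mathcal N(0,1)$ be independent of them, and define
\[
\mmse(s)=\E\Var(X\mid \sqrt s X+Z,\wX),\qquad I(s)=I(X;\sqrt sX+Z\mid\wX).
\]
We use the identities $2I'=\mmse$ and $\mmse'(s)=-\E[\Var(X\mid\sqrt sX+Z,\wX)^2]$ for $s>0$~\cite{GSV,GWSV}. They give $\mmse'\le-\mmse^2$, so
\[
g(s)=\frac1{\mmse(s)}-s
\]
is continuous and nondecreasing, with $g(0)\ge\gamma_0:=1/\Var X$.

Write $V_s=X+Z/\sqrt s$. The conditional denoiser of~\cite{Ma} is $\eta_s(a,b)=\E[X\mid V_s=a,\wX=b]$. Its extrinsic version is
\[
\zeta^*_s(a,b)=\frac{\eta_s(a,b)-s\mmse(s)\,a}{1-s\mmse(s)}.
\]
Direct calculation shows that $\zeta_s=\zeta_s^*$ has MSE $1/g(s)$ and satisfies
\begin{equation}\label{eq:center}
\E[\zeta_s(V_s,\wX)-X]=0,\qquad \E[\partial_a\zeta_s(V_s,\wX)]=0 .
\end{equation}
We work with smooth approximations, for $s$ in a compact interval $S\subset(0,\infty)$ specified in Section~\ref{sec:profiles}. A family $(\zeta_s)_{s\in S}$ is \emph{admissible} if:
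\begin{itemize}
\item it satisfies \eqref{eq:center}, and $\hg(s):=1/\E[(\zeta_s(V_s,\wX)-X)^2]\ge\gamma_0/2$;
\item each $\zeta_s$ is $C^2$, with first and second derivatives bounded uniformly in $s$;
\item $s\mapsto\zeta_s$ is continuous in the norm $\sup_{a,b}|\zeta(a,b)|/(1+|a|+\|b\|)$.
\end{itemize}

\textbf{EP-SI algorithm:} Put $\theta=1/\sigma_z^2$. For use in Section~\ref{sec:bayes}, we allow an extra observation of $\sqrt h\,x$ in standard Gaussian noise; model \eqref{eq:model} is the case $h=0$. Stacking it under $\sqrt\theta\,y$ gives
\[
\bar y=Bx+\bar z,\qquad Q_N:=B^TB=\theta A^TA+h\mathbb I,
\]
where $\bar z$ is standard Gaussian. Start from $q^0_n=\E X$ and $\gamma^0_n=\gamma_0$. For $t\ge0$, let $\Gamma^t=\diag(\gamma^t)$ and compute
\begin{align}
G^t&=(\Gamma^t+Q_N)^{-1},& s^t_n&=1/G^t_{nn}-\gamma^t_n,& \gamma_n^{t+1}&=\hg(s^t_n),\label{eq:SE}\\
\hx^t&=q^t+G^tB^T(\bar y-Bq^t),& r^t_n&=q^t_n+\frac{\hx^t_n-q^t_n}{1-\gamma^t_nG^t_{nn}},& q_n^{t+1}&=\zeta_{s^t_n}(r^t_n,\wx_n).\label{eq:EP}
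\end{align}
The estimate is $\hx^t$, and $r^t$ is the pseudo-data. Recursion \eqref{eq:SE} does not involve the data and can be precomputed in $O(N^3)$ operations per iteration. Each pass through \eqref{eq:EP} then takes $O(N^2)$ operations and $N$ denoiser evaluations.

\subsection{EP-SI Theory}

\subsubsection{State Evolution Analysis}

We make the following assumptions throughout.
\textbf{(A1)} The pilot entries are i.i.d.\ and uniform on $\{\pm1/\sqrt L\}$.
\textbf{(A2)} The set $\Omega$ is fixed and nonempty, with period $D$ and density $\delta$.
\textbf{(A3)} The noise is standard Gaussian and $\sigma_z>0$.
\textbf{(A4)} The pairs $(x_n,\wx_n)$ are i.i.d.\ copies of a finite-dimensional pair $(X,\wX)$ with finite second moments, and $X$ is not a function of $\wX$. The pairs, the pilot, and the noise are mutually independent.
\textbf{(A5)} $N\to\infty$ with $L/N\to\kappa\in(0,\infty)$.

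Except in Appendix~\ref{app:pilot}, expectations and mutual informations are conditional on the pilot. All results hold for almost every sequence of pilots. Our first theorem says that \eqref{eq:SE} is the SE of the algorithm.

\begin{theorem}\label{thm:SE}
Under \textbf{(A1)}--\textbf{(A5)}, for every admissible denoiser and every fixed $t$,
\[
\E\|\hx^t-x\|^2=\tr G^t+o(N),\qquad \E\|A(\hx^t-x)\|^2=\tr(AG^tA^T)+o(N).
\]
\end{theorem}
The proof is in Appendix~\ref{app:SE}.

\subsubsection{Bayes Optimality}

Let $F$ be the unitary $D\times D$ Fourier matrix, and let $\widehat\Pi=F\diag(\one\{l\in\Omega\})_{l=0}^{D-1}F^*$. Let $\xi$ be a uniformly chosen eigenvalue of $\widehat\Pi\diag(Y_1,\dots,Y_D)\widehat\Pi$, where the $Y_j$ are independent exponential variables of mean one. Then $\E\xi=\Pr(\xi>0)=\delta$. When every output is kept, $\xi$ is simply exponential. Set $\lambda=\theta\xi+h$ and define, for $\gamma>0$,
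\begin{equation}\label{eq:U}
\ell(\gamma)=\E\log(\gamma+\lambda),\qquad
\Lambda(\gamma)=\sup_{s\ge0}\{2I(s)-\log(s+\gamma)\},\qquad U=\ell+\Lambda .
\end{equation}
Let $\gamma^*$ be the smallest global minimizer of the potential $U$, and put
\[
\cE=\E\frac1{\gamma^*+\lambda}.
\]
Neither quantity depends on $\kappa$.

\begin{theorem}\label{thm:sat}
Assume \textbf{(A1)}--\textbf{(A5)} and let $\nu>0$. There are an admissible denoiser and an integer $t\le C(1+1/\kappa)$, with $C$ independent of $\kappa$, such that
\[
\limsup_{N\to\infty}\frac1N\E\|\hx^t-x\|^2\le\cE+\nu .
\]
\end{theorem}

\begin{theorem}\label{thm:bayes}
Assume \textbf{(A1)}--\textbf{(A5)} and take $h=0$. Then
\[
\lim_{\kappa\to0}\limsup_{N\to\infty}\Big|\frac1NI(x;y\mid\wx)-\frac12U(\gamma^*)\Big|=0.
\]
For all but countably many $\sigma_z$, the global minimizer of $U$ is unique. Whenever it is unique,
\[
\lim_{\kappa\to0}\limsup_{N\to\infty}\Big|\frac1N\E\big\|x-\E[x\mid y,\wx]\big\|^2-\cE\Big|=0.
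\]
\end{theorem}

\section{Threshold Saturation}\label{sec:sat}

\subsection{Precision Profiles}\label{sec:profiles}

The derivation of Theorem~\ref{thm:sat} uses three lemmas. Define operators on $\ell^2(\Z)$ by
\[
R_{nm}=\sum_{l\in\Omega}p_{l-n}p_{l-m},\qquad Q=\theta R+h\mathbb I .
\]
Both are banded and commute with translation by $D$. Because \eqref{eq:model} retains the ends of the convolution, $A^TA$ and $Q_N$ are exactly their restrictions to $[1,N]$.

A \emph{profile} is a positive function $\gamma$ on an interval of $\Z$, called its domain. Let $G=(\Gamma+Q)^{-1}$, with $Q$ restricted to the domain, and let $\one_n$ be the $n$th unit vector. Then
\begin{equation}\label{eq:var}
s_n(\gamma):=\frac1{G_{nn}}-\gamma_n=\min_{v:\,v_n=1}\Big\{v^TQv+\sum_{m\ne n}\gamma_mv_m^2\Big\},
\end{equation}
where $v$ is supported in the domain. The minimizer is $G\one_n/G_{nn}$. Thus $s_n(\gamma)$ does not depend on $\gamma_n$, and it can only increase when $\gamma$ increases or the domain shrinks. Also $s_n(\gamma)\le Q_{nn}\le\theta+h$. For profiles with values in a fixed compact subset of $(0,\infty)$, both $G$ (in operator norm) and $s_n$ are Lipschitz in the supremum norm of $\gamma$, uniformly in $L$.

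Call a profile \emph{$k$-simple} if it is constant on each of at most $k$ intervals partitioning its domain, and takes values in $[1/k,k]$.

\begin{lemma}\label{lem:pilot}
Almost surely, the following hold as $L\to\infty$, for every fixed $k$, every sequence of $k$-simple profiles, and all sequences of sites $n,m$ in their domains.
\begin{enumerate}
\item[(a)] $\sup_{j\ne n}|G_{nj}|\to0$.
\item[(b)] If $|n-m|=o(L)$, then $s_n(\gamma)-s_m(\gamma)\to0$.
\item[(c)] The spectral measure of $R$ at $\one_n$ converges, weakly and in all moments, to the law of $\xi$. So does the eigenvalue distribution of $A^TA$ when $N\to\infty$ and then $\kappa\to0$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:pilot} is proved in Appendix~\ref{app:pilot}. By (c) and \eqref{eq:var}, every profile with $\gamma\ge\gamma_0/2$ has $s_n(\gamma)\ge 2s_--o(1)$, where $2s_-=1/\ell'(\gamma_0/2)-\gamma_0/2>0$. We take $S=[s_-,\theta+h]$, so EP-SI is well defined for large $N$.

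\begin{lemma}\label{lem:den}
Every admissible denoiser has $\hg\le g$. For each $\nu>0$, some admissible denoiser has $\hg\ge g-\nu$ on $S$.
\end{lemma}

Lemma~\ref{lem:den} is proved in Appendix~\ref{app:den}. The last lemma concerns the potential.

\begin{lemma}\label{lem:pot}
The function $\Lambda$ is finite and nonincreasing, and $\Lambda(g(s))=2I(s)-\log(s+g(s))$. If $\gamma\le\gamma'$, and either $s=0$ or $g(s)\le\gamma$, then
\begin{equation}\label{eq:Lambda}
\Lambda(\gamma)-\Lambda(\gamma')\le\log\frac{s+\gamma'}{s+\gamma}.
\end{equation}
The potential $U$ attains its minimum, and all minimizers lie in $[g(0),g(\theta+h)]$.
\end{lemma}
\begin{proof}
Finiteness follows from $2I(s)\le\log(1+s\Var X)$. The objective in \eqref{eq:U} has $s$-derivative
\[
\frac1{s+g(s)}-\frac1{s+\gamma},
\]
which has the sign of $\gamma-g(s)$. This gives the formula for $\Lambda(g(s))$. It also shows that, under the hypothesis of \eqref{eq:Lambda}, the supremum defining $\Lambda(\gamma)$ can be restricted to $[s,\infty)$. On that range, replacing $\gamma$ by $\gamma'$ lowers the objective by at most the right side of \eqref{eq:Lambda}.

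In particular, $U$ is continuous. For $\gamma\le g(0)$ we have $U(\gamma)=\E\log(1+\lambda/\gamma)$, which is strictly decreasing. For $\gamma\ge g(\theta+h)$, inequality \eqref{eq:Lambda} with $s=\theta+h$ and Jensen's inequality $\ell'(\gamma)>1/(\gamma+\theta+h)$ show that $U$ is strictly increasing.
\end{proof}

\subsection{Derivation of Theorem~\ref{thm:sat}}

We place a staircase below the precision profile and show that one of its steps can always move forward by a fixed fraction of $L$.

First run \eqref{eq:SE} with $g$ in place of $\hg$. Since $\gamma^1\ge\gamma^0$ and the update is monotone, $\gamma^t_n$ is nondecreasing in $t$. Fix $0<\nu<\gamma_0/4$. We will show that
\begin{equation}\label{eq:goal}
\min_n\gamma^T_n>\gamma^*-\nu
\end{equation}
for some $T\le C(1+1/\kappa)$ and all large $N$. We may assume $\gamma^*-\nu\ge\gamma_0$. Since $\gamma^*$ is the smallest minimizer,
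\[
\omega_0:=\min_{\gamma_0\le a\le\gamma^*-\nu}U(a)-U(\gamma^*)>0.
\]
Choose $k$ so that $\beta=(\gamma^*-\gamma_0)/k<\gamma_0\omega_0/4$, and set $a_j=\gamma_0+j\beta$ for $0\le j\le k$.

\textbf{The staircase:} At iteration $t$, let $n_j$ be the largest $n\in\{0,\dots,N\}$ such that $\gamma^t\ge a_j$ on $[1,n]$. Then $N=n_0\ge n_1\ge\dots\ge n_k$. Let $i$ be the largest index with $n_i=N$. If $a_i>\gamma^*-\nu$ we are done, so assume otherwise. Define a profile on all of $\Z$ by
\[
\underline\gamma_n=a_i+\beta\sum_{j>i}\one\{n\le n_j\}.
\]
It equals $\gamma^*$ far to the left and $a_i$ far to the right, and it lies below $\gamma^t$ on $[1,N]$. By \eqref{eq:var},
\begin{equation}\label{eq:dom}
s^t_n\ge s_n(\underline\gamma),\qquad 1\le n\le N.
\end{equation}
This is where the ends help. Taps outside $[1,N]$ are known to be zero, which is better than knowing them with any finite precision.

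\textbf{A determinant identity:} Write $\underline s_j=s_{n_j}(\underline\gamma)$. We claim that, uniformly in the positions of the steps,
\begin{equation}\label{eq:shift}
\ell(\gamma^*)-\ell(a_i)=\sum_{j>i}\log\frac{\underline s_j+a_j}{\underline s_j+a_{j-1}}+o(1).
\end{equation}
To prove this, we translate the staircase by $D$ sites to the right and compute the change in log determinant in two ways.

Fix $L$ for the moment. Let $\mathcal L[u,v]$ be the log determinant of $\underline\Gamma+Q$ restricted to $[u,v]$, and let $K\to\infty$ through multiples of $D$. By periodicity of $Q$, the change on the window $[-K+D,K]$ is
\[
\big(\mathcal L[-K,K-D]-\mathcal L[-K+D,K-D]\big)-\big(\mathcal L[-K+D,K]-\mathcal L[-K+D,K-D]\big).
\]
Each bracket is the log determinant of a $D\times D$ Schur complement at one end of the window. The matrices are banded, and their spectra lie in a fixed compact subset of $(0,\infty)$. Their inverses and logarithms are therefore uniformly approximated by polynomials. It follows that each bracket converges, and that its limit is the same as for the constant profile found at that end. For a constant profile $\gamma$, the brackets are successive increments of the log determinant, so their limit equals their Ces\`aro limit $D\ell_L(\gamma)$, where
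\[
\ell_L(\gamma)=\frac1D\sum_{n=1}^D[\log(\gamma\mathbb I+Q)]_{nn}.
\]
(This is Szeg\H o's limit formula.) The total change is thus $D(\ell_L(\gamma^*)-\ell_L(a_i))$.

Alternatively, carry out the translation one site at a time. For $j=i+1,\dots,k$ in this order, raise the sites $n_j+1,\dots,n_j+D$ from $a_{j-1}$ to $a_j$. A change at site $n$ multiplies the determinant by $(s+a_j)/(s+a_{j-1})$, where $s$ is the current value of \eqref{eq:var} at $n$. These values converge to their counterparts on $\Z$ as $K\to\infty$.

Now let $L\to\infty$. Each intermediate profile exceeds $\underline\gamma$ at no more than $kD$ sites. By \eqref{eq:var} and Lemma~\ref{lem:pilot}(a), we have $s=s_n(\underline\gamma)+o(1)$, which is $\underline s_j+o(1)$ by part (b). Part (c) gives $\ell_L\to\ell$. Equating the two computations proves \eqref{eq:shift}.

\textbf{Some step advances:} Suppose that $g(\underline s_j)\le a_j+\beta=a_{j-1}+2\beta$ for every $j>i$. Then \eqref{eq:Lambda} gives
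\[
\log\frac{\underline s_j+a_j}{\underline s_j+a_{j-1}}
\ge\log\frac{\underline s_j+a_j+2\beta}{\underline s_j+a_{j-1}+2\beta}
\ge\Lambda(a_{j-1}+2\beta)-\Lambda(a_j+2\beta).
\]
The sum telescopes. Using \eqref{eq:shift}, and then \eqref{eq:Lambda} with $s=0$,
\[
\ell(\gamma^*)-\ell(a_i)+o(1)\ge\Lambda(a_i+2\beta)-\Lambda(\gamma^*+2\beta)\ge\Lambda(a_i)-\Lambda(\gamma^*)-\frac{2\beta}{\gamma_0}.
\]
Hence $U(a_i)-U(\gamma^*)\le\omega_0/2+o(1)$, contradicting the definition of $\omega_0$. For large $L$, some $j>i$ must therefore satisfy $g(\underline s_j)>a_j+\beta$.

By Lemma~\ref{lem:pilot}(b) and uniform continuity of $g$ on $S$, there is $c>0$ such that $g(s_n(\underline\gamma))\ge a_j$ whenever $|n-n_j|\le cL$. This constant can be chosen for all staircases with these levels, so it does not depend on $t$ or $\kappa$. By \eqref{eq:dom}, the next iteration moves $n_j$ to at least $\min\{N,n_j+\lfloor cL\rfloor\}$. No step moves backward. Thus \eqref{eq:goal} holds after at most $k(1+N/\lfloor cL\rfloor)$ iterations.

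\textbf{The error:} With $T$ fixed, choose $\hg$ close to $g$ using Lemma~\ref{lem:den}. Continuity of the recursion gives $\min_n\gamma_n^T\ge\gamma^*-2\nu$ for the actual algorithm, and so
\begin{equation}\label{eq:Gbound}
G^T\preceq\big((\gamma^*-2\nu)\mathbb I+Q_N\big)^{-1},
\end{equation}
where $G^T$ denotes the matrix at iteration $T$. By \eqref{eq:var} and Lemma~\ref{lem:pilot}(c), each diagonal entry on the right is at most $\E[1/(\gamma^*-2\nu+\lambda)]+o(1)$. Since $\nu$ was arbitrary, Theorem~\ref{thm:SE} completes the proof. \qed

\section{The Bayes Error}\label{sec:bayes}

An algorithm bounds the Bayes error only from above. Integrating that bound in two different parameters nevertheless bounds the mutual information from both sides.

\textbf{Derivation of Theorem~\ref{thm:bayes}.} Define
\[
J_N(\theta,h)=\frac1NI(x;\bar y\mid\wx),\qquad J(\theta,h)=\frac12\inf_{\gamma>0} U(\gamma).
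\]
The function $J$ is an infimum of concave functions of $(\theta,h)$, so it is concave. At interior points of either variable where the partial derivative exists, every minimizer $\gamma$ satisfies
\begin{equation}\label{eq:env}
2\partial_hJ=\E\frac1{\gamma+\lambda},\qquad 2\partial_\theta J=\E\frac\xi{\gamma+\lambda},
\end{equation}
respectively. The second expression is strictly decreasing in $\gamma$. The minimizer is therefore unique except at the countably many $\theta$ where $J(\cdot,h)$ is not differentiable.

At $\theta=0$ we have $U(\gamma)\ge2I(h)$, with equality at $\gamma=g(h)$ by Lemma~\ref{lem:pot}. Thus
\begin{equation}\label{eq:bdry}
J(0,h)=I(h)=J_N(0,h),\qquad 0\le J(\theta,h)-I(h)\le\frac\theta{2h}.
\end{equation}

By the vector I-MMSE identity~\cite{GSV}, $2N\partial_hJ_N$ and $2N\partial_\theta J_N$ are the Bayes errors for $x$ and $Ax$. Both are at most $N\Var X$. Theorem~\ref{thm:SE}, \eqref{eq:Gbound}, and Lemma~\ref{lem:pilot}(c) give
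\[
\limsup_N2\partial_hJ_N\le\E\frac1{\gamma^*+\lambda},\qquad
\limsup_{\kappa\to0}\limsup_N2\partial_\theta J_N\le\E\frac\xi{\gamma^*+\lambda}.
\]
Integrate the second inequality from $\theta=0$. Fatou's lemma, \eqref{eq:env}, and \eqref{eq:bdry} yield
\[
\limsup_{\kappa\to0}\limsup_NJ_N(\theta,h)\le J(\theta,h).
\]
Integrate the first from $h$ to $H$, and use $J_N(\theta,H)\ge I(H)$. For every $\kappa$,
\[
\liminf_NJ_N(\theta,h)\ge I(H)-J(\theta,H)+J(\theta,h)\ge J(\theta,h)-\frac\theta{2H}.
\]
Letting $H\to\infty$ proves the formula for the mutual information, for every $h\ge0$.

Finally, $J_N$ is concave in $h$, so the normalized Bayes error at $h=0$ is at least $2(J_N(\theta,h)-J_N(\theta,0))/h$. Let $N\to\infty$, $\kappa\to0$, and $h\downarrow0$ in this order. The minimizers of $U$ stay in a compact set by Lemma~\ref{lem:pot}, so they converge to $\gamma^*$ when the minimizer at $h=0$ is unique. By \eqref{eq:env}, the lower bound tends to $\cE$. Theorem~\ref{thm:sat} supplies the matching upper bound. \qed

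\section{Bernoulli-Gaussian and Birth-Death-Drift Models}\label{sec:sparse}

We now take $h=0$ and consider the two signal models of~\cite{Ma}. In the Bernoulli-Gaussian (BG) model, $X$ is standard Gaussian with probability $\epsilon\in(0,1)$ and zero otherwise, and $\wX=X+\mathcal N(0,\widehat\sigma^2)$. In one batch of the birth-death-drift (BDD) model, a tap stays zero, dies, drifts, or is born, with probabilities $\epsilon_1,\dots,\epsilon_4$. Amplitudes and drifts are Gaussian, and $\wX$ is the previous value of the tap plus $\mathcal N(0,\widehat\sigma^2)$. In both models $\widehat\sigma>0$.

For comparison, \emph{cyclic convolution} means \eqref{eq:model} with $l\in\Omega\cap[1,N]$ and $l-n$ read modulo $N$, where $D$ divides $N$ and $\kappa<1$. Define
\[
\damp=\sup_{s>0}s\mmse(s).
\]

\begin{result}\label{res:sparse}
Assume \textbf{(A1)}--\textbf{(A5)}. Let $d=\epsilon$ for BG and $d=\epsilon_3+\epsilon_4$ for BDD.
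\begin{enumerate}
\item[(a)] If $\delta>d$, then $\cE\le C\sigma_z^2$, with $C$ independent of $\sigma_z$ and $\kappa$.
\item[(b)] If $\delta<\damp$, the limiting MSE of EP-SI with cyclic convolution is bounded away from zero, uniformly in $\sigma_z$, the admissible denoiser, and the fixed number of iterations. The MSE given by the SE of AMP-SI for i.i.d.\ Gaussian matrices has such a floor at every rate below $\damp$.
\item[(c)] For BG, $\damp>\epsilon$.
\end{enumerate}
\end{result}

For BG, choose a rational $\delta$ and a small $\kappa$ with $\epsilon<\delta<\delta(1+\kappa)<\damp$. Then EP-SI recovers the channel stably from the linear convolution, while both methods in (b) have an error floor. The rate $\delta(1+\kappa)$ can be arbitrarily close to $\epsilon$. No rate below $\epsilon$ suffices for any linear measurements, because even a known support leaves about $\epsilon N$ Gaussian unknowns.

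\textbf{Derivation of Result~\ref{res:sparse}.} (a) Reveal which of the at most four cases occurred for a tap. This changes $I(s)$ by at most $\log4$. Given the case and the SI, $X$ is zero or a nondegenerate Gaussian, the latter with probability $d$. Hence $2I(s)=d\log(1+s)+O(1)$, and $\Lambda(\gamma)=(d-1)\log\gamma+O(1)$ for $\gamma\ge\gamma_0$. With $\tau=\theta/\gamma$,
\[
U(\gamma)=d\log\theta+\big[\E\log(1+\tau\xi)-d\log\tau\big]+O(1).
\]
Since $\Pr(\xi>0)=\delta>d$, the bracket tends to infinity with $\tau$. For $\theta\ge\gamma_0$, comparison with $\tau=1$ shows that $\theta/\gamma^*$ is bounded. For $\theta<\gamma_0$ this ratio is at most one. Thus $\cE\le1/\gamma^*\le C\sigma_z^2$.

(b) The $j$th power of the cyclic Gram matrix has entries $\sum_{i\in\Z}(R^j)_{n,m+iN}$, a sum with boundedly many nonzero terms. By \eqref{eq:short} in Appendix~\ref{app:pilot}, its off-diagonal entries are $o(1)$ and its diagonal is $(R^j)_{nn}+o(1)$. The polynomial approximation in that appendix therefore gives Lemma~\ref{lem:pilot}(a) for constant profiles, together with $G_{nn}=\ell'(\gamma)+o(1)$. Each $\gamma^t$ is then constant up to a uniform $o(1)$, and the proof of Theorem~\ref{thm:SE} applies.

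Choose $s_0$ with $s_0\mmse(s_0)>\delta$, or equivalently $g(s_0)\delta/(1-\delta)<s_0$. Since $\ell'(\gamma)\ge(1-\delta)/\gamma$, every $\gamma\le g(s_0)$ satisfies
\[
\frac1{\ell'(\gamma)}-\gamma\le\frac{\gamma\delta}{1-\delta}<s_0 .
\]
By induction and Lemma~\ref{lem:den}, the limiting precision never exceeds $g(s_0)$. The MSE is therefore at least $(1-\delta)/g(s_0)$.

At rate $\delta'$, the SE of AMP-SI~\cite{Ma} is $1/s^{t+1}=\sigma_z^2+\mmse(s^t)/\delta'$, with $1/s^0=\sigma_z^2+\E[X^2]/\delta'$. If $s_0\mmse(s_0)>\delta'$, induction gives $s^t<s_0$, so its MSE is at least $\mmse(s_0)$.

(c) The pseudo-data and the SI combine into one Gaussian observation $V$ of precision $v=s+\widehat\sigma^{-2}$. Let $\pi(V)=\Pr(X\ne0\mid V)$. Conditioning on the support gives
\[
\mmse(s)=\frac\epsilon{1+v}+\E\Big[\big(\one\{X\ne0\}-\pi(V)\big)^2\Big(\frac{vV}{1+v}\Big)^2\Big].
\]
The event $\{X\ne0,\ 1\le\sqrt v|V|\le2\}$ has probability of order $v^{-1/2}$, and on it $\pi(V)=O(v^{-1/2})$. The expectation is thus at least $cv^{-3/2}$ for some $c>0$ and all large $v$. It follows that $s\mmse(s)\ge\epsilon+(c/2)s^{-1/2}-O(1/s)>\epsilon$ for large $s$. \qed

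\section{Challenges and Future Work}\label{sec:future}

We have shown that the ends of a random linear convolution let expectation propagation pass the fixed points that stop its spatially uniform version. Three limitations remain.

First, SE and the upper bound $\cE$ hold at every $\kappa$, including the value $1/4$ used in~\cite{Ma}, but Bayes optimality is proved only as $\kappa\to0$. The Bayes error at fixed $\kappa$ is not determined here. Second, the number of iterations is fixed before $N\to\infty$. Much shorter pilots, such as $L=\sqrt N$, would require SE over a growing horizon. Third, the SI is independent of the pilot. SI computed from earlier batches that used the same pilot needs a separate analysis. Our theorems also say nothing about the damped AMP-SI iteration on Toeplitz matrices, or about how large $L$ must be for the wave to appear in practice.

\appendix
\section*{Appendix}
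\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

In this appendix, expectations are over the pilot.

\textbf{Words:} A \emph{word} is a product $W$ of $j$ copies of $R$ and of coordinate projections $\Pi_{\mathcal I}$ onto intervals $\mathcal I$. The entry $W_{nm}$ is a sum of monomials $p_{u_1}p_{v_1}\cdots p_{u_j}p_{v_j}$, with coefficients zero or one, over indices in $[0,L-1]$ satisfying
\begin{equation}\label{eq:constraint}
\sum_{i=1}^j(u_i-v_i)=m-n.
\end{equation}
A monomial has nonzero mean only if its indices can be grouped into equal pairs. Counting pairings, as in the moment method for Toeplitz matrices~\cite{BDJ}, gives
\begin{equation}\label{eq:moments}
0\le\E W_{nn}\le(2j-1)!!,\qquad \Var W_{nn}\le C_j/L,\qquad \E W_{nm}^2\le C_j/L\quad(m\ne n).
\end{equation}
Indeed, for the first bound, each pairing has at most $L^j$ assignments of weight $L^{-j}$. For the other two, a pairing of $4j$ indices has $2j$ free variables, and each assignment has weight $L^{-2j}$. When $m\ne n$, equation \eqref{eq:constraint} cannot hold identically, so at most $L^{2j-1}$ assignments remain. In the variance, a nonzero covariance requires a pair joining the two monomials. Its variable has coefficient $\pm1$ in \eqref{eq:constraint}, which gives the same bound.

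Replacing $\Omega$ by $\Omega+1$ changes $\E W_{nn}$ by $O(1/L)$. To see this, add one to all $2j$ indices. Every intermediate tap position stays fixed, and every sampling time moves by one. The paired assignments that meet an endpoint of $[0,L-1]$ number only $O(L^{j-1})$.

Bonami's inequality~\cite{ODonnell} states that a polynomial $f$ of degree $2j$ in independent signs satisfies $\|f\|_q\le(q-1)^j\|f\|_2$ for $q\ge2$. For fixed $j$, only polynomially many distinct polynomials $W_{nn}$ occur: they depend on $n$ modulo $D$ and on the relative positions of the interval endpoints within distance $jL$ of $n$. A union bound with large $q$ and the Borel--Cantelli lemma now show that, almost surely,
\[
\sup|W_{nn}-\E W_{nn}|\to0\quad\text{for every }j.
\]
The supremum covers all sites, all intervals, and all translates of $\Omega$. Apply this to the word $W\Pi_{\mathcal I}W^T$ and use \eqref{eq:moments}. Uniformly over intervals $\mathcal I$ not containing $n$,
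\begin{equation}\label{eq:short}
\sum_{m\in\mathcal I}W_{nm}^2\le C_j|\mathcal I|/L+o(1).
\end{equation}

\textbf{Part (a):} Let $H$ be $\Gamma+Q$ restricted to the domain, and let $\mu$ be its spectral measure at $\one_n$. This measure is supported on $[1/k,\infty)$. The power $H^j$ is a linear combination of words whose coefficients have absolute sum at most $C^j$. Hence
\[
\limsup\int u^j\,d\mu(u)\le(2C)^jj!\,.
\]
Every subsequence therefore has a further subsequence along which $\mu$ converges, weakly and in all moments, to a measure with a finite exponential moment. Such a measure is determined by its moments, and polynomials are dense in its $L^2$ space. For each $\nu>0$, there is consequently a polynomial $f$ with
\[
\limsup\|(H^{-1}-f(H))\one_n\|\le\nu
\]
along this subsequence. The off-diagonal entries of $f(H)$ tend to zero by \eqref{eq:short}. This proves (a).

\textbf{Part (b):} Translate the profile, its domain, and $\Omega$ by $n-m$, and reset the value of the translated profile at $n$ to $\gamma_n$. For the resulting operator $H'$, formula \eqref{eq:var} at $n$ equals $s_m(\gamma)$.

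Restoring $\Omega$ changes each moment of $H'$ at $\one_n$ by $o(1)$, as shown above. The two profiles and their domains differ only on a bounded number of intervals of length $o(L)$ that avoid $n$. Thus the remaining difference of the $j$th moments is a bounded combination of entries $(W\Pi_{\mathcal I}W')_{nn}$, with $\mathcal I$ such an interval. These are $o(1)$ by Cauchy--Schwarz and \eqref{eq:short}. The two spectral measures have the same subsequential limits, so $(H^{-1})_{nn}-(H'^{-1})_{nn}\to0$. Both entries are at least $1/(k+\theta+h)$, and (b) follows.

\textbf{Part (c):} By the translation estimate, $(R^j)_{nn}$ is within $o(1)$ of its expected average over a period. Let $P(\varphi)=\sum_up_ue^{-\mathrm iu\varphi}$. In the Fourier domain, sampling on $\Omega$ mixes only the frequencies $\varphi+2\pi u/D$, so this average equals
\[
\int_0^{2\pi}\frac1D\,\E\tr\Big[\Big(\widehat\Pi\,\diag\big(|P(\varphi+2\pi u/D)|^2\big)_{u=0}^{D-1}\Big)^j\Big]\frac{d\varphi}{2\pi}.
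\]
For all but finitely many $\varphi$, the $D$ values of $P$ converge to independent standard complex Gaussians by the central limit theorem. Their moments are bounded uniformly in $\varphi$ and $L$, so the integral tends to $\E\xi^j$. The law of $\xi$ has exponential tails and is determined by these moments.

Finally, $((A^TA)^j)_{nn}=(R^j)_{nn}$ when $n$ is more than $jL$ sites from both ends. The other $O(jL)$ diagonal entries are bounded, because they are entries of words. This proves the second assertion. \qed

\subsection{Proof of Lemma~\ref{lem:den}}\label{app:den}

By \eqref{eq:center} and Gaussian integration by parts, $\zeta_s(V_s,\wX)-X$ is uncorrelated with $Z$. Averaging $\zeta_s$ and $V_s$ with weights proportional to $\hg(s)$ and $s$ gives an estimator with MSE $1/(\hg(s)+s)$. This is at least $\mmse(s)$, so $\hg\le g$.

Fix $s_0\in S$ and approximate $\eta_{s_0}$ in $L^2$ by a smooth compactly supported function $f$. The quantity
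\[
\E[(f-\eta_s)(V_s,\wX)^2]=\E[(f(V_s,\wX)-X)^2]-\mmse(s)
\]
is continuous in $s$, so $f$ also approximates $\eta_s$ near $s_0$. A finite partition of unity on $S$ gives a smooth family approximating $\eta_s$ uniformly in $s$. Substitute it for $\eta_s$ in the formula for $\zeta_s^*$, whose denominator $g(s)\mmse(s)$ is bounded below. Since $\E\partial_a\zeta_s=\sqrt s\,\E[Z\zeta_s]$, both errors in \eqref{eq:center} are uniformly small. Subtracting an affine function of $a$ with small coefficients removes them. The resulting family is admissible, and its MSE is uniformly close to $1/g(s)$. \qed

\subsection{Proof of Theorem~\ref{thm:SE}}\label{app:SE}

\textbf{The error recursion:} For each fixed $t$ and any accuracy, $\gamma^t$ is eventually within that accuracy of a $k$-simple profile in supremum norm, with $k$ independent of $N$. This follows by induction from Lemma~\ref{lem:pilot}(b), the Lipschitz dependence of $s_n$ on $\gamma$, the continuity of $\hg$, and $N=O(L)$. Lemma~\ref{lem:pilot}(a) then gives
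\begin{equation}\label{eq:deloc}
\max_{n\ne m}|G^t_{nm}|\to0.
\end{equation}
Apart from $s_n^t\in S$, this is the only property of the pilot used below.

Put $e^t=q^t-x$ and $u^t=r^t-x$. Dropping the index $t$, let $\Theta$ be the diagonal part of $G\Gamma$. Then \eqref{eq:EP} becomes
\begin{equation}\label{eq:err}
\hx-x=G\Gamma e+GB^T\bar z,\qquad u=\Psi e+\Xi\bar z,
\end{equation}
where $\Psi=(\mathbb I-\Theta)^{-1}(G\Gamma-\Theta)$ and $\Xi=(\mathbb I-\Theta)^{-1}GB^T$. Since $GQ_NG\preceq G$, the matrices $\Psi$, $\Xi$, and $BG$ have bounded operator norm. Also $\|BGB^T\|\le1$. A direct calculation gives
\begin{equation}\label{eq:cov}
\Psi\Gamma^{-1}\Psi^T+\Xi\Xi^T=(\mathbb I-\Theta)^{-1}\big(G-\Theta G-G\Theta+\Theta^2\Gamma^{-1}\big)(\mathbb I-\Theta)^{-1}.
\end{equation}
The diagonal entries of this matrix are $1/s_n$. Its other entries, and all entries of $\Psi$, are uniformly $o(1)$ by \eqref{eq:deloc}.

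Suppose first that $(x_n,\wx_n)=\Phi(w_n)$, where the $w_n$ are independent standard Gaussians and $\Phi$ is smooth with bounded first and second derivatives. We remove this restriction at the end. Then
\[
e^{t+1}_n=f^t_n(u^t_n,w_n),
\]
where the $f_n^t$ have uniformly bounded first and second derivatives. All iterates are functions of the standard Gaussian vector $\omega=(w,\bar z)$, with Jacobians of bounded operator norm.

\textbf{Two Gaussian tools:} Let $\omega_\rho=\rho\omega+\sqrt{1-\rho^2}\,\omega'$, where $\omega'$ is an independent copy of $\omega$. We use the covariance identity
\begin{equation}\label{eq:covid}
\Cov(F_1,F_2)=\int_0^1\E\langle\nabla F_1(\omega),\nabla F_2(\omega_\rho)\rangle\,d\rho
\end{equation}
and the Gaussian Poincar\'e inequalities $\E|F-\E F|^q\le C_q\E\|\nabla F\|^q$ for $q=2,4$.

Call a scalar function \emph{almost linear} if its gradient is uniformly bounded and $\E\|\nabla^2F\|_{\mathrm{op}}^2=o(1)$. If $F,F_1,\dots,F_k$ are almost linear and $f$ has bounded gradient, then
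\begin{equation}\label{eq:stein}
\Cov(f(F_1,\dots,F_k),F)=\sum_i\E[\partial_if]\Cov(F_i,F)+o(1).
\end{equation}
Indeed, by \eqref{eq:covid} the left side is $\sum_i\E[\partial_if\cdot T_i]$, where
\[
T_i=\int_0^1\langle\nabla F_i(\omega),\E_{\omega'}\nabla F(\omega_\rho)\rangle\,d\rho.
\]
The mean of $T_i$ is $\Cov(F_i,F)$, and its variance is $o(1)$ by the Poincar\'e inequality. This is the argument of~\cite{Chatterjee}. Applying \eqref{eq:stein} to $e^{\mathrm i\tau F}$ gives the differential equation of a Gaussian characteristic function, up to $o(1)$. Taking linear combinations shows that any fixed number of almost linear functions are asymptotically jointly Gaussian after centering.

For the second tool, consider $N\times N$ matrices with uniformly bounded operator norm. Call $M$ \emph{negligible} if $\E\|M\|_F^2=o(N)$, and \emph{flat} if $\E\sum_{n,m}M_{nm}^4=o(N)$. Negligible matrices are flat, and so is each $\Psi^t$.

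\begin{lemma}\label{lem:flat}
Let $M_0,\dots,M_k$ be deterministic and flat. Let $\Delta_j=\diag(d^j(\omega))$, where $d^j$ has uniformly bounded entries and a Jacobian $\mathcal J_j$ of uniformly bounded norm. If each $\E\Delta_j$ is negligible, then $W=M_0\Delta_1M_1\cdots\Delta_kM_k$ is flat.
\end{lemma}
\begin{proof}
We use induction on $k$. Centering the $\Delta_j$ changes $W$ by a negligible matrix, so assume that they have mean zero. Write $W=W_j^-\Delta_jW_j^+$, and let $\circ$ denote the entrywise product. The chain rule gives
\[
\|\nabla W_{nm}\|^2\le C\sum_j\big[(W_j^-\circ W_j^-)(W_j^+\circ W_j^+)\big]_{nm}.
\]
Since $\|W_j^+\circ W_j^+\|\le\|W_j^+\|^2$, the Poincar\'e inequality with $q=4$ and the induction hypothesis imply
\[
\sum_{n,m}\E|W_{nm}-\E W_{nm}|^4\le C\sum_j\E\|W_j^-\circ W_j^-\|_F^2=o(N).
\]

It remains to treat $\E W=M_0\E[\Delta_1W_1^+]$. For $j\ge2$, write $W_1^+=W_j'\Delta_jW_j^+$, where $W_j'$ is flat by induction. Applying \eqref{eq:covid} to each entry gives
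\[
\E[\Delta_1W_1^+]=\sum_{j\ge2}\int_0^1\E\big[(K_j\circ W_j')W_j^+\big]\,d\rho,\qquad K_j=\mathcal J_1(\omega_\rho)\mathcal J_j(\omega)^T.
\]
Each $K_j$ has bounded norm, so the fourth powers of its entries sum to $O(N)$. By Cauchy--Schwarz, $K_j\circ W_j'$ is negligible. Hence $\E W$ is negligible.
\end{proof}

\textbf{The induction:} Let $\Delta^t=\diag(\partial_uf^t_n(u_n^t,w_n))$. We prove the following for every $t$.
\begin{enumerate}
\item[(i)] $\|\E e^t\|^2=o(N)$ and $\|\Cov(e^t,\bar z)\|_F^2=o(N)$. Up to negligible matrices, $\Cov(e^t)=(\Gamma^t)^{-1}$ and $\Cov(e^t,w)$ is diagonal.
\item[(ii)] $\E\Delta^j$ is negligible for $j<t$.
\item[(iii)] For every deterministic flat $M$, $\sum_n\E\|\nabla^2(Me^t)_n\|_{\mathrm{op}}^2=o(N)$.
\end{enumerate}
All covariance matrices here have bounded norm by the Poincar\'e inequality.

First, (ii) implies (iii). Differentiating the recursion twice and using the bounded Jacobians gives
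\[
\|\nabla^2(Me^t)_n\|_{\mathrm{op}}\le C\sum_{j=0}^t\max_m|W^{(j)}_{nm}|,
\]
where $W^{(t)}=M$ and $W^{(j)}=W^{(j+1)}\Delta^j\Psi^j$. Each $W^{(j)}$ is flat by Lemma~\ref{lem:flat}, and Cauchy--Schwarz gives (iii).

At $t=0$, statement (i) holds because $e^0_n=\E X-x_n$, and (ii) is empty. Assume the statements at time $t$. Write $u=u^t$, $e'=e^{t+1}$, and $f_n=f_n^t$. By \eqref{eq:err} and \eqref{eq:cov}, the following hold uniformly for $n$ outside a set of $o(N)$ exceptional indices:
\begin{itemize}
\item $u_n$ is almost linear, with mean $o(1)$ and variance $1/s_n^t+o(1)$;
\item $\Cov(u_n,u_m)=o(1)$ for every $m\ne n$, and $\Cov(u_n,w_m)=o(1)$ for every $m$.
\end{itemize}
For distinct nonexceptional $n,m$, the variables $u_n,w_n,u_m,w_m$ are therefore asymptotically independent Gaussians. Their fourth moments are bounded. By \eqref{eq:center} and the definition of $\hg$,
\[
\E e'_n=o(1),\quad \E\partial_uf_n=o(1),\quad \Var e'_n=1/\gamma^{t+1}_n+o(1),\quad \Cov(e'_n,e'_m)=o(1).
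\]
At exceptional indices the variances and derivatives are bounded, and $|\E e'_n|\le C(1+|\E u_n|)$, where $\|\E u\|^2=o(N)$. This proves the claim about the mean, as well as (ii) and (iii), at time $t+1$.

Next apply \eqref{eq:stein} to $f_n(u_n,w_n)$ and an arbitrary linear function $F$ of $\omega$ with unit gradient. For nonexceptional $n$, we obtain
\[
\big\|\E\nabla e'_n-\E[\partial_wf_n]\,\nabla w_n\big\|=o(1).
\]
Since $\E\nabla e'_n=\Cov(e'_n,\omega)$, this gives the claims about $\Cov(e',\bar z)$ and $\Cov(e',w)$.

Finally, let $K$ be the off-diagonal part of $\Cov(e')$. It has bounded norm, and its entries are $o(1)$ outside $o(N)$ rows and columns, so it is flat. By (iii), $(Ke')_n$ is almost linear outside $o(N)$ indices. One more application of \eqref{eq:stein} gives
\begin{align*}
\|K\|_F^2&=\sum_n\Cov\big(e'_n,(Ke')_n\big)\\
&=\sum_n\E[\partial_uf_n]\Cov\big(u_n,(Ke')_n\big)+\sum_n\E[\partial_wf_n]\,\big(K\Cov(e',w)\big)_{nn}+o(N).
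\end{align*}
The first sum is $o(N)$ by (ii). The second is $o(N)$ because $K$ has zero diagonal and $\Cov(e',w)$ is diagonal up to a negligible matrix. Thus $K$ is negligible, which completes the induction.

Substitute (i) into \eqref{eq:err} and use $G\Gamma G+GQ_NG=G$. This gives the first formula of the theorem. The second follows in the same way, because $AG\Gamma$ and $AGB^T$ have bounded norm.

\textbf{General signals:} Any law in \textbf{(A4)} is the law of $\Phi(w_1)$ for a measurable, square-integrable $\Phi$. Approximate $\Phi$ in $L^2$ by a smooth compactly supported $\Phi^\circ$. For the new law, restore \eqref{eq:center} by subtracting an affine function of $a$ from $\zeta_s$, and recompute $\hg$, $q^0$, and $\gamma^0$. These changes tend to zero uniformly as $\Phi^\circ\to\Phi$, and the argument above applies to the modified recursion.

Run both recursions with the same $(w,\bar z)$. The identity $G-G^\circ=G(\Gamma^\circ-\Gamma)G^\circ$ shows that $\Psi$, $\Xi$, $G$, $BG$, and $BGB^T$ change by a small amount in operator norm, uniformly in $N$. The denoisers are uniformly Lipschitz and continuous in $s$. By induction over the fixed number of iterations, the two versions of $e^t$, $\hx^t-x$, and $A(\hx^t-x)$ have normalized $L^2$ distance tending to zero, uniformly for large $N$. Letting $N\to\infty$ and then $\Phi^\circ\to\Phi$ proves the theorem. \qed

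\end{document}
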